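\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\cgst}{\textsc{congest}\xspace}
\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\kc}{$k$-center\xspace}
\newcommand{\dist}{\textnormal{d}}
\newcommand{\ball}{\textnormal{Ball}}
\newcommand{\opt}{\textnormal{OPT}_k}

\title{Bi-Criteria $k$-Center Clustering in the CONGEST Model:\\ A Threshold at $2-1/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed \kc problem, the nodes of a network choose $k$ centers so that every node is close to one of them in the network's own shortest path metric.
A $2$-approximation is known to take $O(kD)$ rounds of the \cgst model, where $D$ is the diameter.
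We ask how much better a sublinear-time algorithm can do if it may open extra centers.

For unweighted graphs and every fixed $k\geq2$, the best ratio is exactly $2-1/k$, up to a constant additive error.
Our randomized algorithm opens $4k$ centers and achieves radius $\lceil(2-1/k)\opt\rceil$ in $\tilde O(n^{7/8}+D)$ rounds, where $\opt$ is the optimal radius for $k$ centers.
Any smaller constant ratio requires $n^{1-o(1)}$ rounds, even with $o(\log n)$ centers, with any constant additive error, and on graphs of constant diameter.
The same threshold holds for algorithms that open only $k$ centers but may leave $n^{3/4}$ nodes uncovered.

\medskip\noindent\textbf{keywords:} $k$-Center clustering; Distributed graph algorithms; Bi-criteria approximation
\end{abstract}

\section{Introduction}

\subsection{Distributed $k$-Center with Extra Centers}
Consider a network that has to place $k$ servers on its own nodes, with the goal of keeping every node within few hops of a server.
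This is the \kc problem in the metric of the communication graph, whose distributed study was started by Biabani and Paz~\cite{BP24}.
In the \cgst model they gave a $2$-approximation in $O(kD)$ rounds, and proved that a ratio below $4/3$ requires $\Omega(n/(k^2\log^2n))$ rounds.

They also considered \emph{bi-criteria} algorithms, which open up to $\beta k$ centers and are compared with the optimum for $k$ centers.
In the \local model they found this freedom to be of little use: for constant $k$ and $\beta$, a deterministic algorithm needs linear time to get a ratio below $k-1$.
The hard graphs there are long cycles, and the obstacle disappears once $O(D)$ rounds are available.

What remains after $O(D)$ rounds is the obstacle of bandwidth, and here the value of extra centers is much less clear.
The lower bound of~\cite{BP24} for $1$-center does not survive them, since a constant number of centers, chosen without looking at the input, cover its graph within the smaller of the two possible radii.
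This suggests the following question.
\begin{quote}
\emph{If $O(k)$ centers may be opened, how close to the optimal $k$-center radius can a \cgst algorithm get in $\tilde O(n^{1-\gamma}+D)$ rounds, for a constant $\gamma>0$?}
\end{quote}
We refer to such running times as \emph{sublinear}.
For unweighted graphs and fixed $k$, and allowing a constant additive error, we show that the answer is $2-1/k$.

\subsection{Our Results and Techniques}
Graphs are undirected and unweighted, and in this overview $k$ is a constant.
The benchmark $\opt$ is always the optimal radius for $k$ centers that cover all the nodes.
Table~\ref{tab:results}, at the end of the paper, lists the bounds.

\subsubsection*{The Algorithm}
In Section~\ref{sec:alg} we give a randomized algorithm that opens $4k$ centers and achieves radius $\lceil(2-1/k)\opt\rceil$ in $\tilde O(n^{7/8}+D)$ rounds.
With $tk$ centers for a constant $t$, the time is $\tilde O(n^{1/2+3/(2t)}+D)$.
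Extra centers can be traded for outliers: with only $k$ centers, the same radius is achieved for all but $z$ nodes in $\tilde O(n^2/z^{3/2}+D)$ rounds.
None of the exponents depends on $k$.

Sampling reduces the task to covering a small set $W$ of nodes by $k$ centers.
Each node can quickly learn which part of $W$ it covers, but there is no time to collect this information from all nodes.
We collect it from a short list $X$, and then every node checks whether it can cover $W$ together with $k-1$ members of $X$.
The heart of the proof is Lemma~\ref{lem:structure}, which shows that some node succeeds.
It places $k+1$ equally spaced checkpoints on certain paths leaving $W$.
Each optimal center can be an obstacle at only two of the $k+1$ positions, and counting yields a position at which a single center does all the remaining work.

\subsubsection*{The Lower Bound}
In Section~\ref{sec:lb} we show that, for $k\geq2$ and any constant $\epsilon>0$, achieving radius $(2-1/k-\epsilon)\opt+O(1)$ takes $\Omega(n/\log^3n)$ rounds on graphs of constant diameter.
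This holds for randomized algorithms that open any constant number of centers and leave $o(n)$ nodes uncovered.
With $o(\log n)$ centers and no outliers, the bound is $n^{1-o(1)}$.
Some limit on the number of centers is needed, as $O(k\log n)$ greedily chosen centers achieve radius $\opt$ in $\tilde O(D)$ rounds.

The reduction is from set disjointness.
It subdivides the edges of a set cover instance, and the difficulty is to cover the subdivision nodes without creating shortcuts.
We arrange them by height, and spend two centers, one for each player, on each band of heights.
This is the same count that appears in the analysis of the algorithm, which is why the two bounds meet.

The lower bound applies in particular to algorithms with exactly $k$ centers and no outliers.
We do not have a matching algorithm in that setting, or for fewer than $4k$ centers without outliers, and we do not determine the threshold there.
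For $k=1$ some relaxation is necessary: our algorithm then has ratio $1$, while a single center cannot be chosen in sublinear time with a ratio below $4/3$~\cite{BP24}.

\section{Preliminaries}

\subsection{The $k$-Center Problem}
Let $G=(V,E)$ be a connected unweighted graph with $n$ nodes and diameter $D$.
We write $\dist(v,C)=\min_{c\in C}\dist(v,c)$, which is infinite for $C=\emptyset$, and $\ball(u,r)=\{v:\dist(u,v)\leq r\}$.
A set $C$ \emph{$r$-covers} a set $Y$ if $\dist(v,C)\leq r$ for all $v\in Y$.
Thus, $\opt$ is the least $r$ for which some set of at most $k$ nodes $r$-covers $V$.
A solution $C$ has \emph{radius $r$ with $z$ outliers} if it $r$-covers all but at most $z$ nodes.

\subsection{Computational Model}
In the \cgst model~\cite{Peleg00}, $G$ is also the communication network, and each edge carries $O(\log n)$ bits in each direction in each synchronous round.
Nodes have distinct ids in $\{1,\ldots,n\}$, and at the end each of them must know whether it is a center.
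Local computation is free; ours takes polynomial time for fixed $k$.
The notation $\tilde O$ hides factors polylogarithmic in $n$, and \emph{with high probability} (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$.

We use three standard primitives.
First, one BFS started simultaneously from a set $U$ gives each node its distance to $U$ and a parent on a shortest path to $U$, in $O(D)$ rounds.
Second, on a BFS tree, a sum or a maximum is computed in $O(D)$ rounds, and any $N$ messages of $O(\log n)$ bits are delivered to all nodes in $O(N+D)$ rounds~\cite{Peleg00}.
In particular, we may assume that the nodes know $n$, and know $D$ up to a factor of $2$.
Third, for any $W\subseteq V$, every node can learn the id of each member of $W$ and its distance to that member in $O(|W|+D)$ rounds~\cite{HW12,LPP19}.

\subsection{Communication Complexity}
In the \emph{disjointness} problem, Alice holds $x\in\{0,1\}^\ell$, Bob holds $y\in\{0,1\}^\ell$, and they must decide whether some index $i$ has $x[i]=y[i]=1$.
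If there is none, the strings are \emph{disjoint}.
Every randomized protocol that errs with probability at most $1/3$ exchanges $\Omega(\ell)$ bits~\cite{KS92,Razborov92}.

\subsection{Related Work}

\subsubsection{$k$-Center in the Centralized Setting}
The closest work in technique is by Jin, Kirkpatrick, Vassilevska Williams and Wein~\cite{JKVW25}, who beat the classical ratio of $2$~\cite{Gonzalez85} on unweighted graphs by allowing a small additive error.
For example, they achieve ratio $2-1/(2k-1)$ with exactly $k$ centers in $\tilde O(|E|n+n^{k/2+1})$ time.
Like theirs, our algorithm replaces optimal centers by nearby nodes, taken from a random sample or from a small ball that the sample misses.
This idea goes back to diameter approximation~\cite{ACIM99,RV13}.
Their running time allows computing all distances, which we cannot afford, and our list and counting argument are different.
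Solving a sample and continuing with the uncovered nodes is also a known method~\cite{Clarkson95,EIM11}.

Jin et al.\ further prove conditional time lower bounds for ratios below $2-1/(2m+1)$.
From them we take the idea of subdividing a gap set cover instance and using more copies of it to cover the subdivision nodes.
Their recursive construction multiplies the number of centers by $m$ for $m\leq4$, and by at most $m^2$ in general.
To match our algorithm we need $m$ copies for every $m$, as well as a small cut, and the arrangement by heights provides both.

\subsubsection{Related Problems in the \cgst Model}

\paragraph{Radius}
Approximating the value $\textnormal{OPT}_1$ within $3/2-\epsilon$ takes $\tilde\Omega(n)$ rounds~\cite{ACK16}, and ratio $3/2$ is achievable, up to an additive error, in $\tilde O(\sqrt n+D)$ rounds~\cite{ACDEV20}.

\paragraph{Domination at a Distance}
One may instead fix the radius and approximate the number of centers.
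Bachrach et al.~\cite{BCDELP19} give near-linear lower bounds for the node-weighted version of this problem.
Their gap, like ours, comes from complementary pairs of sets, a tool due to Lund and Yannakakis~\cite{LY94} and Nisan~\cite{Nisan02}.
Bar-Yehuda et al.~\cite{BCMPP20} study radius $2$, giving a fast logarithmic approximation and near-quadratic lower bounds for small constant ratios.
These works do not relax the radius.

\section{A $(2-1/k)$-Approximation in the \cgst Model}
\label{sec:alg}
We first show how to cover a small set of nodes by $k$ centers, and then extend this to the whole graph.
Throughout the section, $r\geq0$ is an integer guess for $\opt$, and
\[
\delta=\lfloor r/k\rfloor,\qquad R=2r-\delta=\lceil(2-1/k)r\rceil .
\]

\subsection{Covering a Small Set}
Algorithm~\ref{alg:small} tries to $R$-cover a given set $W$.
Its list $X$ starts with a random sample $S$.
An optimal center within distance $r-\delta$ of $S$ can be moved to $S$, and it then $R$-covers everything that it $r$-covered before.
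The other nodes form the set $U$, and we call them \emph{remote}.
Each node of $W$ that might be assigned to a remote center picks one nearby remote node, and a ball around this node is added to the list.
The node picked need not be an optimal center, or close to one.

\begin{algorithm}[H]
\caption{Covering a set $W$ by $k$ centers, given a guess $r$}\label{alg:small}
\begin{algorithmic}[1]
\State Node $1$ joins $S$, and every other node joins with probability $\rho=\min\{1,\sqrt{|W|\ln n/n}\}$
\State $U\gets\{u\in V:\dist(u,S)>r-\delta\}$
\State $P\gets\{p\in W:\dist(p,U)\leq r\}$
\State For each $p\in P$, let $u(p)$ be a node of $U$ nearest to $p$
\State $X\gets S\cup\bigcup_{p\in P}\ball(u(p),r-\delta)$
\State Each $v\in X$ sends the set $W\cap\ball(v,R)$ to all nodes
\State Each $v\in V$ looks for $X'\subseteq X$, $|X'|\leq k-1$, such that $X'\cup\{v\}$ $R$-covers $W$
\State Return the set found by the successful node of smallest id, or fail if there is none
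\end{algorithmic}
\end{algorithm}

The next lemma holds for every outcome of the sampling.
It uses the fact that the optimal centers cover all of $V$, and not only $W$.

\begin{lemma}
\label{lem:structure}
If $r\geq\opt$, then $W$ is $R$-covered by one node of $V$ together with at most $k-1$ nodes of $X$.
Hence, Algorithm~\ref{alg:small} does not fail.
\end{lemma}

\begin{proof}
Let $c_1,\ldots,c_k$ be nodes, not necessarily distinct, that $r$-cover $V$.
For each $p\in P$ fix a shortest path from $p$ to $u(p)$, and for $h\in\{0,\ldots,k\}$ let $q_h(p)$ be the node of this path at distance $\min\{h\delta,\dist(p,u(p))\}$ from $p$.
As $\dist(p,u(p))\leq r$ and $h\delta\leq r$, we have
\begin{equation}
\label{eq:checkpoints}
\dist(p,q_h(p))\leq h\delta
\qquad\text{and}\qquad
\dist(q_h(p),u(p))\leq r-h\delta .
\end{equation}
Say that $c_i$ \emph{serves $p$ at position $h$} if $\dist(c_i,q_h(p))\leq r$.
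Every $p\in P$ is served at every position by at least one center.
Let $H_i$ be the largest position at which $c_i$ serves some node of $P$, and let $H_i=-1$ if it serves none.

We choose a proxy $\hat c_i\in X$ for each $c_i$.
If $H_i\leq1$, let $\hat c_i$ be a node of $S$ nearest to $c_i$.
If $H_i\geq2$, take $p\in P$ served by $c_i$ at position $H_i$, and walk from $q_{H_i}(p)$ along a shortest path to $c_i$ for $(H_i-1)\delta$ steps, stopping early if $c_i$ is reached.
Let $\hat c_i$ be the end of this walk.
By~\eqref{eq:checkpoints}, $\dist(\hat c_i,u(p))\leq(H_i-1)\delta+r-H_i\delta=r-\delta$, so indeed $\hat c_i\in X$.
Moreover,
\begin{equation}
\label{eq:proxy}
\dist(c_i,\hat c_i)\leq r-(H_i-1)\delta\leq r-\delta
\qquad\text{whenever }H_i\geq2 .
\end{equation}

Call a node $w\in W$ \emph{settled} if $\dist(w,c_i)+\dist(c_i,\hat c_i)\leq R$ for some $i$.
A settled node is $R$-covered by any set that contains, for each $i$, either $c_i$ or $\hat c_i$.
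There are two ways in which we know a node to be settled.

First, let $w\in W\setminus P$ and take $c_i$ with $\dist(w,c_i)\leq r$.
Then $c_i\notin U$, so $\dist(c_i,S)\leq r-\delta$.
Together with~\eqref{eq:proxy}, this gives $\dist(c_i,\hat c_i)\leq r-\delta$ for either kind of proxy, and $w$ is settled.

Second, suppose that $p\in P$ is served by $c_i$ at a position $h\leq H_i-2$.
Then $H_i\geq 2$, and by~\eqref{eq:checkpoints} and~\eqref{eq:proxy},
\[
\dist(p,c_i)+\dist(c_i,\hat c_i)\leq(h\delta+r)+r-(H_i-1)\delta\leq2r-\delta ,
\]
so $p$ is settled.

If all of $W$ is settled, the $k$ proxies prove the lemma, so assume otherwise.
Let $I_h=\{i:H_i\in\{h,h+1\}\}$.
An unsettled node lies in $P$, and any center $c_i$ serving it at position $h$ has $h\leq H_i\leq h+1$, that is, $i\in I_h$.
In particular, all the $k+1$ sets $I_0,\ldots,I_k$ are nonempty.
Each index belongs to at most two of them, so $\sum_{h=0}^k|I_h|\leq2k$.
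If $|I_h|\geq2$ held for all $h\leq k-1$, the sum would be at least $2k+1$.
Hence, $I_h=\{i^*\}$ for some $h\leq k-1$ and some $i^*$.

The center $c_{i^*}$ must then serve \emph{every} unsettled node $p$ at position $h$, and so
\[
\dist(p,c_{i^*})\leq(k-1)\delta+r\leq2r-\delta .
\]
Therefore, $\{c_{i^*}\}\cup\{\hat c_i:i\neq i^*\}$ $R$-covers both the settled and the unsettled nodes.
\end{proof}

\begin{lemma}
\label{lem:time}
For any $W$ and $r$, Algorithm~\ref{alg:small} takes $O(|W|^{3/2}\sqrt{n\log n}+D)$ rounds w.h.p.
\end{lemma}

\begin{proof}
The case $W=\emptyset$ is trivial.
Otherwise, we claim that $|X|=O(\sqrt{n|W|\log n})$ w.h.p.
If $\rho=1$, this follows from $|X|\leq n$.
If $\rho<1$, a Chernoff bound gives $|S|=O(\rho n)$.
In addition, a fixed ball with more than $(c+1)\ln n/\rho$ nodes is missed by $S$ with probability at most $n^{-c-1}$.
The ball of radius $r-\delta$ around a remote node is missed by $S$, so by a union bound, w.h.p.\ all these balls have $O(\log n/\rho)$ nodes.
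Thus $|X|=O(\rho n+|W|\log n/\rho)$, as claimed.

The nodes compute $|W|$ in $O(D)$ rounds.
A BFS from $S$ determines $U$, and a BFS from $U$ determines $P$; we take $u(p)$ to be the root of $p$ in the second BFS forest.
Each node of $P$ sends a one-bit signal toward its root, with signals merging when they meet, and a BFS from the signaled roots determines $X$.
All of this takes $O(D)$ rounds.
In $O(|W|+D)$ more rounds, each node $v$ learns $W$ and $W\cap\ball(v,R)$.
Line~6 consists of at most $|X||W|$ messages, each holding two ids, and takes $O(|X||W|+D)$ rounds.
Line~7 is local, and announcing the result takes $O(|X|+D)$ rounds.
\end{proof}

\subsection{Extending the Algorithm to the Whole Graph}
A set of $k$ centers that covers a random sample also covers most of the population it was drawn from.

\begin{lemma}
\label{lem:sample}
Let $Y\subseteq V$ and $z\geq1$, and let $W$ contain each node of $Y$ independently with probability $\pi(z)=\min\{1,(k+c)\ln n/z\}$.
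With probability at least $1-n^{-c}$, every nonempty set of at most $k$ nodes that $R$-covers $W$ leaves fewer than $z$ nodes of $Y$ at distance more than $R$.
\end{lemma}

\begin{proof}
If $\pi(z)=1$ then $W=Y$.
Otherwise, a fixed set that leaves at least $z$ nodes of $Y$ uncovered covers $W$ with probability at most $(1-\pi(z))^z\leq n^{-k-c}$, and there are at most $n^k$ sets.
\end{proof}

Algorithm~\ref{alg:main} applies this $t$ times, shrinking the set of uncovered nodes by a factor of $(n/z)^{1/t}$ in each phase.

\begin{algorithm}[H]
\caption{Testing a guess $r$, with $tk$ centers and fewer than $z$ outliers}\label{alg:main}
\begin{algorithmic}[1]
\State $Y\gets V$, $C\gets\emptyset$
\For{$j=1,\ldots,t$}
  \State $z_j\gets n\,(z/n)^{j/t}$
  \State Form $W$ by sampling each node of $Y$ with probability $\pi(z_j)$
  \State Run Algorithm~\ref{alg:small} on $W$; reject if it fails, and otherwise add its output to $C$
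  \State $Y\gets\{v\in V:\dist(v,C)>R\}$
  \State Reject if $|Y|\geq z_j$
\EndFor
\State Accept and return $C$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Let $k,t\geq1$ be integers and $1\leq z\leq n$.
There is a randomized \cgst algorithm for unweighted graphs that, w.h.p., finds at most $tk$ centers of radius $\lceil(2-1/k)\opt\rceil$ with fewer than $z$ outliers in
\[
\tilde O\Big(t\,k^{3/2}\sqrt n\,(n/z)^{3/(2t)}+tD\Big)
\]
rounds.
In particular, for fixed $k$, $\tilde O(n^{7/8}+D)$ rounds suffice both for $4k$ centers with no outliers and for $k$ centers with $n^{3/4}$ outliers.
\end{theorem}

\begin{proof}
Set $z_0=n$.
For any guess $r$, phase $j$ of Algorithm~\ref{alg:main} starts with $|Y|\leq z_{j-1}$, so w.h.p.\ $|W|=O(k(n/z)^{1/t}\log n)$.
Lines~6 and~7 take $O(D)$ rounds, and Lemma~\ref{lem:time} gives the stated time for one guess.

Since $z_t=z$, an accepted guess yields at most $tk$ centers of radius $\lceil(2-1/k)r\rceil$ with fewer than $z$ outliers.
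By Lemmas~\ref{lem:structure} and~\ref{lem:sample}, a guess $r\geq\opt$ is accepted w.h.p.
A binary search over $\{0,\ldots,n\}$, with fresh randomness for each of its $O(\log n)$ guesses, thus finds w.h.p.\ an accepted guess $r$ such that $r=0$ or $r-1$ was rejected.
As w.h.p.\ only guesses below $\opt$ are rejected, we get $r\leq\opt$.

The two special cases are $(t,z)=(4,1)$ and $(t,z)=(1,n^{3/4})$.
\end{proof}

For comparison, we record what the usual greedy algorithm for set cover gives in this model.

\begin{lemma}
\label{lem:greedy}
On unweighted graphs, $O(k\log n)$ centers of radius $\opt$ can be found w.h.p.\ in $\tilde O(k^2+kD)$ rounds.
\end{lemma}

\begin{proof}
Given a guess $r$, let $Y$ be the set of nodes not yet $r$-covered.
While $Y\neq\emptyset$, sample each of its nodes with probability $\min\{1,ck\ln n/|Y|\}$, and open a node whose ball of radius $r$ contains the most samples.
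W.h.p., this takes $O(k\log n+D)$ rounds.
If $r\geq\opt$, some ball contains at least $|Y|/k$ nodes of $Y$.
Either all of $Y$ is sampled, or, for large $c$, Chernoff bounds show that w.h.p.\ this ball gets more than $(c/2)\ln n$ samples, and every ball with fewer than $|Y|/(4k)$ nodes of $Y$ gets at most that many.
In both cases, a $1/(4k)$ fraction of $Y$ is covered.
Hence, $Y$ is empty after $\lceil4k\ln n\rceil+1$ steps.
We reject the guess if it is not, and search over $r$ as before.
\end{proof}

\section{A Lower Bound in the \cgst Model}
\label{sec:lb}
We now show that the ratio in Theorem~\ref{thm:alg} cannot be improved in sublinear time.
Fix integers $k\geq2$ and $L\geq2$; in this section, hidden constants may depend on both.
Let $n$ be sufficiently large, and let $K$, with $k\leq K\leq\frac13\log_2n$, be the number of centers that the algorithm may open.
From strings $x,y\in\{0,1\}^\ell$ we build an $n$-node graph $G_{x,y}$.
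If the strings intersect, $k$ centers achieve radius $kL+1$.
If they are disjoint, any $K$ centers leave many nodes at distance at least $(2k-1)L$.

\subsection{The Lower Bound Graph}
We start with the set system, which follows~\cite{LY94,Nisan02}.
Let $b=2^{K+5}K\lceil\ln n\rceil$, and let $F=\{1,\ldots,b\}\times\{0,1\}$ be the set of \emph{elements}.

\begin{claim}
\label{claim:sets}
If $b\leq\ell<n/2$, there are sets $A_0,\ldots,A_{2\ell}\subseteq F$, each containing exactly one of $(g,0)$ and $(g,1)$ for every $g$, such that the following hold with $B_i=F\setminus A_i$.
\begin{enumerate}
\item\label{sets:gap} If $I$ and $J$ are disjoint sets of indices and $|I|+|J|\leq K$, then at least $b/2^{K+1}$ elements lie outside $\bigcup_{i\in I}A_i\cup\bigcup_{i\in J}B_i$.
\item\label{sets:all} $A_{\ell+1}\cup\cdots\cup A_{2\ell}=F$.
\end{enumerate}
\end{claim}

\begin{proof}
Make all the choices independently and uniformly.
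For fixed $I$ and $J$, the elements $(g,0)$ lie outside the union independently, each with probability at least $2^{-K}$.
By a Chernoff bound, fewer than $b/2^{K+1}$ of them do so with probability at most $\exp(-b/2^{K+3})\leq n^{-4K}$.
There are at most $(2n+1)^K\leq n^{2K}$ pairs $I,J$.
The second property fails with probability at most $2b\cdot2^{-\ell}\leq1/2$, so both hold with positive probability.
\end{proof}

Alice forms a list of $2\ell$ sets.
Its $i$-th entry is $A_{2\ell}$ if $i\leq\ell$ and $x[i]=0$, and is $A_i$ otherwise.
Bob forms a list of $\ell$ sets, whose $i$-th entry is $B_0$ if $y[i]=0$, and $B_i$ otherwise.
If $x[i]=y[i]=1$, the two $i$-th entries cover $F$.
If $x$ and $y$ are disjoint, there is no $i$ with $A_i$ on Alice's list and $B_i$ on Bob's, so Claim~\ref{claim:sets}(\ref{sets:gap}) applies to any $K$ entries.

The graph has $m=\lfloor k/2\rfloor$ levels, each holding a subdivided copy of this set cover instance.
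The subdivision nodes have heights, and the two centers of level $j$ will cover those with heights in $[(2j-2)L,2jL)$.
The higher ones are covered through a hub.
Set
\[
M=(2k-1)L,\qquad s_j=(2j-1)L\quad(1\leq j\leq m),\qquad \lambda=M-2mL ,
\]
so that $\lambda=kL$ for odd $k$ and $\lambda=(k-1)L$ for even $k$.

In detail, $G_{x,y}$ has two sides, one for each player.
Each side has a \emph{hub}, a \emph{terminal} $\tau_{j,f}$ for each level $j\in\{1,\ldots,m\}$ and element $f\in F$, and a \emph{candidate} for each level and each entry of its player's list.
They are joined as follows.
All paths have new internal nodes, and only the cut edges go between the sides.

\begin{itemize}
\item \textbf{Legs.}
A candidate of level $j$ whose entry is the set $Z$ is joined to $\tau_{j,f}$, for each $f\in Z$, by a path of length $kL-s_j$, called an $f$-leg.
The node of this leg that is $\sigma$ steps from the terminal has \emph{offset} $\sigma$ and \emph{height} $h=(4j-3)L+\sigma$.
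The candidate itself has height $(k+2j-2)L$, which lies between $2mL$ and $M-L$.

\item \textbf{Connectors.}
Consider an $f$-leg and a node on it of offset $\sigma\geq1$ and height $h$.
If $h<2mL$, let $j'$ be the level with $(2j'-2)L\leq h<2j'L$, and join the node to $\tau_{j',f}$ by a path of length $s_{j'}$.
Otherwise, join it to the hub by a path of length $\lambda$.

\item \textbf{Spokes.}
If $k$ is even, each candidate of level $m$ is joined to the hub by a path of length $L$.

\item \textbf{Stems and leaves.}
On Alice's side, a path of length $L-1$, the $f$-stem, hangs from each $\tau_{1,f}$.
Its far end is adjacent to many nodes of degree one, the \emph{$f$-leaves}.

\item \textbf{Cut edges.}
An edge joins the two copies of each terminal, and an edge joins the two hubs.
\end{itemize}

Every candidate has exactly $b$ legs, one for each $g\in\{1,\ldots,b\}$.
Hence, the nodes and their ids can be fixed independently of the inputs, and each input affects only the edges within its own side.
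The cut has $2mb+1$ edges.

There are $\Theta(\ell b)$ nodes other than the leaves.
We take the largest $\ell$ for which their number is at most $n/2$, so $\ell=\Theta(n/b)$.
As $b=O(n^{1/3}\log^2n)$, Claim~\ref{claim:sets} applies.
The rest of the $n$ nodes are leaves, divided as evenly as possible among the $2b$ elements, so each element has at least $n/(8b)$ leaves.

Every node is within distance $kL$ of a terminal or a hub.
By Claim~\ref{claim:sets}(\ref{sets:all}), every terminal on Alice's side has a leg, and every candidate has a connector to a hub.
Thus, $G_{x,y}$ is connected and has diameter $O(kL)$.

\begin{lemma}
\label{lem:yes}
If $x$ and $y$ are not disjoint, then $\opt(G_{x,y})\leq kL+1$.
\end{lemma}

\begin{proof}
Let $x[i]=y[i]=1$.
Choose the $i$-th candidate of each level on each side, and if $k$ is odd, also Alice's hub.
These are $k$ centers.
Since $A_i\cup B_i=F$, both copies of each terminal $\tau_{j,f}$ are within distance $kL-s_j+1$ of a center.
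Both hubs are within distance $kL-\lambda+1$ of a center: for odd $k$ one of them is a center, and for even $k$ the spokes have length $L=kL-\lambda$.

It follows that all nodes of all connectors, endpoints included, are within distance $kL+1$ of a center.
This accounts for the legs and the candidates.
Stems and leaves are within distance $L=s_1$ of a terminal of level $1$, and spokes are within distance $L\leq\lambda$ of a hub, so they are covered as well.
\end{proof}

For the other direction, we give each node a \emph{footprint}, which is a subset of $F$.
A candidate with entry $Z$ has footprint $Z$, and so do the internal nodes of its legs, of the connectors leaving these legs, and of its spoke.
The terminals $\tau_{j,f}$, the $f$-stem and the $f$-leaves have footprint $\{f\}$.
The hubs have an empty footprint.

\begin{claim}
\label{claim:far}
If an element $e$ is not in the footprint of a node $v$, then $v$ is at distance at least $M$ from every $e$-leaf.
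\end{claim}

\begin{proof}
We define a function $\phi$ on the nodes that vanishes on the $e$-leaves, changes by at most $1$ along each edge, and equals $M$ on all nodes whose footprint does not contain $e$.
This implies the claim.

On both sides, let $\phi(\tau_{j,e})=(4j-3)L$.
Along the $e$-stem, $\phi$ decreases in unit steps, from $L$ at $\tau_{1,e}$ to $0$ at the $e$-leaves.
On the hubs, and on all other terminals, stems and leaves, let $\phi=M$.
For a node $u$ of offset $\sigma$ and height $h$, on the $f$-leg of a level-$j$ candidate with entry $Z$, let
\[
\phi(u)=
\begin{cases}
h & \text{if } f=e,\\
M-\sigma & \text{if } f\neq e \text{ and } e\in Z,\\
M & \text{if } e\notin Z.
\end{cases}
\]
At $\sigma=0$ this agrees with the value of the terminal.
All legs of a candidate give it the same value, because $M-(kL-s_j)=(k+2j-2)L$ is its height.
So far, $\phi$ changes by at most $1$ along the edges of legs and stems, the edges at the leaves, and the cut edges.

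We extend $\phi$ to connectors and spokes by linear interpolation, and check that the values at the two ends of each such path differ by at most its length.
\begin{itemize}
\item A connector from $u$ to $\tau_{j',f}$ has $(2j'-2)L\leq h<2j'L$.
If $f=e$, the difference $(4j'-3)L-h$ lies in $((2j'-3)L,(2j'-1)L]$, so its absolute value is at most $s_{j'}$.
If $f\neq e$, the difference is at most $\sigma\leq h-L<s_{j'}$.
\item A connector from $u$ to a hub has $2mL\leq h\leq M$.
If $f=e$, the difference is $M-h\leq\lambda$.
If $f\neq e$, it is at most $\sigma\leq(k-1)L\leq\lambda$.
\item Spokes exist only when $k=2m$.
A candidate of level $m$ then has value $M$ or $(2k-2)L=M-L$, and the hub has value $M$.
\end{itemize}

Finally, if $e\notin Z$, then every leg of a candidate with entry $Z$ is an $f$-leg for some $f\neq e$.
The function is therefore $M$ on these legs and at both ends of their connectors and of the candidate's spoke, and hence on all nodes with this candidate's footprint.
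For the remaining nodes, the required value holds by definition.
\end{proof}

\begin{lemma}
\label{lem:no}
If $x$ and $y$ are disjoint, then for every set $C$ of at most $K$ nodes, at least $n/2^{K+5}$ leaves are at distance at least $M$ from $C$.
\end{lemma}

\begin{proof}
The union of the footprints of $C$ consists of at most $K$ list entries and at most $K$ single elements.
By Claim~\ref{claim:sets}(\ref{sets:gap}), it misses at least $b/2^{K+1}-K\geq b/2^{K+2}$ elements.
Each of them has at least $n/(8b)$ leaves, and Claim~\ref{claim:far} applies to all these leaves.
\end{proof}

\subsection{The Reduction from Disjointness}

\begin{theorem}
\label{thm:lb}
Fix an integer $k\geq2$ and constants $\epsilon>0$ and $a\geq0$, and let $k\leq K\leq\frac13\log_2n$.
Suppose that a \cgst algorithm for unweighted graphs returns, with probability at least $2/3$, at most $K$ centers of radius $(2-1/k-\epsilon)\opt+a$ with fewer than $n/2^{K+5}$ outliers.
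Then it takes
\[
\Omega\left(\frac{n}{4^KK^2\log^3n}\right)
\]
rounds, even on graphs whose diameter is bounded by a constant depending only on $k$, $\epsilon$ and $a$.
\end{theorem}

\begin{proof}
We may assume $\epsilon\leq1/2$.
Choose an integer $L\geq2$ with $\epsilon kL>a+2$, so that
\begin{equation}
\label{eq:gap}
(2-1/k-\epsilon)(kL+1)+a\leq M-\epsilon kL+2+a<M .
\end{equation}
Let the algorithm take $T$ rounds.
Given $x$ and $y$, each player builds one side of $G_{x,y}$, and together they run the algorithm by exchanging the messages that cross the cut.
As in~\cite{BP24}, they continue to communicate after the centers are chosen.
They simulate $M$ rounds of a BFS from the centers, and Alice counts the leaves at distance at least $M$ from them.
She announces that the strings are disjoint if and only if the count is at least $n/2^{K+5}$.

Suppose that the algorithm succeeds.
If the strings are disjoint, the answer is correct by Lemma~\ref{lem:no}.
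If they are not, Lemma~\ref{lem:yes} and~\eqref{eq:gap} show that every counted leaf is an outlier, and the answer is again correct.
The protocol therefore errs with probability at most $1/3$.

Each simulated round costs $O(b\log n)$ bits, and disjointness requires $\Omega(\ell)=\Omega(n/b)$ bits.
Hence,
\[
T+M=\Omega\left(\frac{n}{b^2\log n}\right)=\Omega\left(\frac{n}{4^KK^2\log^3n}\right).
\]
The right-hand side tends to infinity and $M$ is a constant, so the same bound holds for $T$.
\end{proof}

The bound of Theorem~\ref{thm:lb} is $n^{1-o(1)}$ when $K=o(\log n)$, and for constant $K$ it tolerates $o(n)$ outliers.
Combining it with the two special cases of Theorem~\ref{thm:alg} answers the question from the introduction.

\begin{theorem}
\label{thm:threshold}
Fix $k\geq2$, and consider randomized \cgst algorithms on unweighted graphs that are allowed either
\begin{enumerate}
\item $K(n)$ centers and no outliers, where $4k\leq K(n)=o(\log n)$, or
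\item $k$ centers and $z(n)$ outliers, where $n^{3/4}\leq z(n)=o(n)$.
\end{enumerate}
In each setting, and for each constant $\alpha$, radius $\alpha\opt+O(1)$ can be achieved in $\tilde O(n^{1-\gamma}+D)$ rounds for some constant $\gamma>0$ if and only if $\alpha\geq2-1/k$.
\end{theorem}

\begin{table}[H]
\caption{Bounds in the \cgst model on unweighted graphs, for constant $k\geq2$, $t\geq1$ and $\epsilon>0$. All algorithms except the first are randomized.}
\label{tab:results}
\centering
\small
\begin{tabular}{ccccc}\hline
Centers & Outliers & Radius & Time & Ref.\\ \hline
$k$ & $0$ & $2\opt$ & $O(D)$ & \cite{BP24}\\
$k$ & $0$ & $(4/3-\epsilon)\opt$ & $\Omega(n/\log^2n)$ & \cite{BP24}\\ \hline
$4k$ & $0$ & $\lceil(2-1/k)\opt\rceil$ & $\tilde O(n^{7/8}+D)$ & Thm.~\ref{thm:alg}\\
$tk$ & $0$ & $\lceil(2-1/k)\opt\rceil$ & $\tilde O(n^{1/2+3/(2t)}+D)$ & Thm.~\ref{thm:alg}\\
$k$ & $n^{3/4}$ & $\lceil(2-1/k)\opt\rceil$ & $\tilde O(n^{7/8}+D)$ & Thm.~\ref{thm:alg}\\
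$k$ & $n/\log n$ & $\lceil(2-1/k)\opt\rceil$ & $\tilde O(\sqrt n+D)$ & Thm.~\ref{thm:alg}\\
$O(1)$ & $o(n)$ & $(2-1/k-\epsilon)\opt+O(1)$ & $\Omega(n/\log^3n)$ & Thm.~\ref{thm:lb}\\
$o(\log n)$ & $0$ & $(2-1/k-\epsilon)\opt+O(1)$ & $\Omega(n^{1-o(1)})$ & Thm.~\ref{thm:lb}\\
$O(\log n)$ & $0$ & $\opt$ & $\tilde O(D)$ & Lemma~\ref{lem:greedy}\\ \hline
\end{tabular}
\end{table}

\end{document}
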